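# Exact sampling from a $k$-DPP with a nearly optimal number of observed items

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-DPP selects $k$ out of $n$ items with probability proportional to a principal minor of a kernel matrix. Calandriello, Dereziński and Valko showed that it can be sampled exactly after observing a fraction $\beta$ of the items, in time $\tilde O((\beta nk^6+k^9)\sqrt k)$. We determine, up to logarithmic factors, how many items are needed for every individual kernel. The answer is $\min\{N,n\}$ for an explicit spectral quantity $N$. Our exact sampler attains this bound without knowing $N$ and runs in time $\tilde O(Nk+k^\omega)$, where the term $Nk$ is unavoidable in the worst case. Whenever the earlier guarantee gives $\beta<1$, this means $\tilde O(\beta n/k)$ items and $\tilde O(\beta n+k^\omega)$ time. The main tool is an auxiliary complex field that removes all distortion from an intermediate sample of only $\tilde O(k)$ items.

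## 1 Introduction

Determinantal point processes are a standard model for choosing a small, diverse subset of a large collection [KT12]. For an $n\times n$ positive semidefinite (PSD) matrix $L$, the distribution $\mathrm{DPP}(L)$ gives $S\subseteq[n]$ probability $\det(L_S)/\det(I+L)$. Its expected size is $d_{\rm eff}(L)=\operatorname{tr}L(I+L)^{-1}$. Conditioning on $|S|=k$ gives $k$-$\mathrm{DPP}(L)$. Its normalizer $e_k(L)$ is the $k$-th elementary symmetric polynomial of the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $L$.

We access $L$ entry by entry and know a bound $\max_{ij}L_{ij}\le\kappa^2$. An item is *observed* if it indexes an entry that is read or belongs to the output.

**Sampling from a $k$-DPP.** Classical exact samplers factor the whole matrix [KT12, Pou20]. Intermediate sampling [DWH18, Der19, DCV19] instead draws a pool of independent items and extracts the sample from it. The $\alpha$-DPP algorithm [CDV20] builds this pool from uniformly drawn items. For $k\le d_{\rm eff}(L)$ it observes at most a fraction $\beta=\min\{k^2\kappa^2/d_{\rm eff}(L),1\}$ of the collection.

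Anari, Liu and Vuong [ALV22] later showed that a Markov chain can work with pools of size $\tilde O(k)$. They obtained an *approximate* sampler with runtime $\tilde O(nk^{\omega-1})$, where $\omega$ is the matrix multiplication exponent. Its preprocessing reads every item. Their chain itself is sublinear once overestimates of the marginals and a starting set are supplied.

| | Exact | Items | Time |
|---|---|---|---|
| [KT12, Pou20] | yes | $n$ | $n^3$ |
| [DCV19] | yes | $n$ | $nk^{10}+k^{15}$ |
| [CDV20] | yes | $\beta n$ | $(\beta nk^6+k^9)\sqrt k$ |
| [ALV22] | no | $n$ | $nk^{\omega-1}$ |
| This paper | yes | $\min\{N,n\}$ | $\min\{Nk,nk^{\omega-1}\}+k^\omega$ |

*Table 1: Cost of one sample, including preprocessing, up to logarithmic factors.*

Two obstacles limit the exact sampler of [CDV20].

1. Its rejection step needs a pool of about $k^2$ items, because the determinant of a much smaller pool fluctuates too much.
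2. It obtains size exactly $k$ by repetition, which can take $\sqrt k$ fresh pools.

**Main contribution: exact sampling from a nearly linear pool.** We remove both obstacles. Define
$$\alpha_\star=\frac{e_{k-1}(L)}{e_k(L)},\qquad N=n\kappa^2\alpha_\star .$$

**Theorem 1.** *Let $L\succeq0$, $\max_{ij}L_{ij}\le\kappa^2$, $1\le k\le\operatorname{rank}L$ and $\delta\in(0,1/2)$. There is an algorithm that, given $n,k,\kappa,\delta$ and access to $L$, returns $S\sim k\text{-}\mathrm{DPP}(L)$. Both in expectation and with probability $1-\delta$, it observes $\tilde O(\min\{N,n\})$ items and runs in time*
$$\tilde O\big(\min\{Nk,\;nk^{\omega-1}\}+k^\omega\big),$$
*where $\tilde O$ hides powers of $\log(N/\delta)$.*

Appendix B shows that
$$k\le N\le\frac{nk\kappa^2}{\sum_{i\ge k}\lambda_i},\qquad\text{and}\qquad N\le\frac{nk\kappa^2}{d_{\rm eff}(L)}\ \text{ if }k\le d_{\rm eff}(L).\tag{1}$$
Thus $N\le\beta n/k$ whenever $\beta<1$. The gain can be much larger. If $L$ consists of $2k\ge4$ equal all-ones blocks, then $\beta=1$ while $N<2k$.

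**Optimality on every kernel.** No algorithm can observe substantially fewer items on any input, even if it samples only approximately.

**Theorem 2.**

*(a) Suppose an algorithm has total variation error at most $1/4$ on all inputs allowed in Theorem 1. Then on every such input it observes at least $\min\{N,n\}/8$ items in expectation.*

*(b) Let $k\ge4$ and $32k\le N_0\le n$. Every exact sampler reads $\Omega(N_0k)$ entries in expectation on some input with $\kappa=1$ and $N\le N_0$.*

The remaining term $k^\omega$ in Theorem 1 is the best known cost of one $k\times k$ determinant.

**Techniques and their sources.** Poisson pools, uniform proposals and binary search over a rescaling come from [Der19, CDV20]. The doubling construction of dictionaries is that of BLESS [RCCR18]. The normalization of our auxiliary field is a known supersymmetric identity (see [BIS09]), and we turn it into a sampler by Moser's method [Mos65]. The new steps are using this field to make a small pool exact, boosting the probability of size $k$, and implementing both in near-optimal time.

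## 2 Sampling from a rescaled DPP with a nearly linear intermediate sample

This section describes one rejection sampling trial at a given rescaling $\alpha$. Section 3 explains how to choose $\alpha$.

**Notation.** Real arithmetic, comparisons, $\sqrt{\cdot}$, $\exp$, $\log$, entry reads, and uniform, Gaussian or Poisson draws have unit cost. Fix $\omega\in(2,3]$ such that $m\times m$ matrices can be multiplied in time $O(m^\omega)$. Inverses, Cholesky factors, PSD tests and characteristic polynomials [KG85] then cost $O(m^\omega\log m)$. For a PSD matrix $Z$, put
$$V(Z)=\operatorname{tr}Z(I+Z)^{-2},\qquad b_k(Z)=\sqrt{1+(d_{\rm eff}(4Z)-k)_+}.$$
The first quantity is the variance of the size of $\mathrm{DPP}(Z)$. We write $Z/T$ for the Schur complement of $Z_T$.

We work with a *budget* $\bar N\ge2k$ and a rescaling that satisfies $\alpha n\kappa^2\le\bar N$. Set
$$\Lambda=\lceil\Lambda_0+\log(\bar N/\delta)\rceil,\qquad r=\Lambda^6,\qquad \mathcal T=\min\{\bar Nk,nk^{\omega-1}\}+k^\omega .$$
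Here $\Lambda_0$ is a sufficiently large constant, chosen after all the implied constants in the analysis of a trial or phase. A quantity is *negligible* if it is $e^{-\Omega(\Lambda^2)}$. Write $L_{ij}=\phi_i^\top\phi_j$ with $\phi_i\in\mathbb R^n$, and let $\Sigma=\alpha\sum_i\phi_i\phi_i^\top$. The algorithm never forms these vectors.

### 2.1 Background: dictionaries and Poisson pools

A *dictionary* $\mathcal D$ is a list of items with positive weights $C=\operatorname{diag}(c_j)$. It defines $H=I+\sum_{j\in\mathcal D}c_j\phi_j\phi_j^\top$, and
$$\phi_i^\top H^{-1}\phi_j=L_{ij}-L_{i,\mathcal D}(L_{\mathcal D}+C^{-1})^{-1}L_{\mathcal D,j}.\tag{2}$$
Put $l_i=\alpha\phi_i^\top H^{-1}\phi_i+1/n$ and $a_i=\sqrt{\alpha/l_i}\,\phi_i$. Every dictionary satisfies
$$l_i\le2\bar N/n,\qquad\|a_i\|^2\le\bar N,\qquad a_i^\top H^{-1}a_i\le1,\qquad\sum_il_ia_ia_i^\top=\Sigma .$$
The dictionary is *$\alpha$-accurate* if $\frac14(I+\Sigma)\preceq H\preceq2(I+\Sigma)$. In that case
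$$a_i^\top(I+\Sigma)^{-1}a_i\le2,\qquad\sum_il_i\le4d_{\rm eff}(\alpha L)+1.\tag{3}$$
Call $(\alpha,\mathcal D)$ *good* if $\mathcal D$ is $\alpha$-accurate, $|\mathcal D|=O(rk)$ and $d_{\rm eff}(\alpha L)\le4k+8$.

A *$q$-pool* $X$ contains $\mathrm{Poisson}(qrl_i)$ copies of each item $i$, independently. Copies count as distinct elements. Write
$$m=|X|,\qquad M=\big(a_x^\top a_{x'}/r\big)_{x,x'\in X},\qquad\Sigma_Y=\frac1r\sum_{x\in Y}a_xa_x^\top\quad(Y\subseteq X).$$

**Lemma 1.** *For every dictionary one can draw a $q$-pool, for some $q\in[0,1]$ determined by the inputs. The runtime has second moment at most $(1+|\mathcal D|)^{O(1)}e^{O(\Lambda)}$. If $(\alpha,\mathcal D)$ is good, then $1-q$ is negligible, and outside a negligible event the draw observes $\Lambda^{O(1)}\bar N$ items and takes time $\Lambda^{O(1)}\mathcal T$.*

The proof is in Appendix C. For a good pair, the pool is within negligible total variation distance of a $1$-pool. We therefore take $q=1$ in efficiency arguments, but never in exactness arguments.

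### 2.2 Exact sampling with an auxiliary field

Let $\eta=e^{-r/8}$ and define
$$\psi(t)=\int_0^t\frac{1+\eta}{1+e^{x-r/4}}\,dx,\qquad f(t)=1-\frac{\psi(t)}r .$$
The integral is elementary, and $\psi'\ge1$ on $[0,r/8]$. For $t\ge0$ we have $\psi(t)\le(1+\eta)t$, the function $f$ is decreasing with values in $[2/3,1]$, and $\log f$ is $1$-Lipschitz.

For $z\in\mathbb C^n$ put $t_x=|a_x^\top z|^2$, $W=\operatorname{diag}(\psi'(t_x)/f(t_x))$ and $\gamma(z)=\pi^{-n}e^{-\|z\|^2}$. The auxiliary field has density
$$\rho_X(z)=\gamma(z)\det(I+MW)\prod_{x\in X}f(t_x).$$
It needs no normalizing constant, whatever the pool.

**Lemma 2.** *The function $\rho_X$ integrates to one. Let $g(t)=-r\log f(t)-t$, $u(t)=g(t)/t$ and $K=M(I+M)^{-1}$. Draw a complex Gaussian $y(0)\sim\mathcal{CN}(0,rK)$ and solve*
$$\dot y=-K\Big(s\,g'(|y|^2)\,\dot y+\tfrac12u(|y|^2)\,y\Big),\qquad s\in[0,1],\tag{4}$$
*with coordinatewise operations inside the parentheses. The solution exists and is unique, and $y(1)$ has the law of $(a_x^\top z)_{x\in X}$ for $z\sim\rho_X$.*

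A trial runs in one of two modes.

- In *free mode* every set is admissible, and $G(Y)=\mathbf 1\{I+\Sigma_Y\succeq H/8\}$.
- In *fixed mode* only sets of size $k$ are admissible, and $G(Y)=b_k(\Sigma_Y)\,\mathbf 1\{I+\Sigma_Y\succeq H/8\}$.

In both modes $G$ is nondecreasing in $Y$.

> **Algorithm 1 (one trial).**
> 1. Draw a pool $X$. Reject unless $I+\Sigma_X\succeq H/8$.
> 2. Draw $z\sim\rho_X$, implicitly through (4), and draw $\theta$ uniformly from $[r/16,r/8]$. Determine $B=\{x:t_x>\theta\}$ and numbers $\hat t_x\in[t_x,t_x+1/m]$.
> 3. Put $\hat M_{xx'}=M_{xx'}/\sqrt{f(\hat t_x)f(\hat t_{x'})}$. Let $\hat Z$ be the sum of $\det\hat M_S$ over admissible $S$ with $B\subseteq S\subseteq X$. Reject if $\hat Z=0$. Otherwise draw such an $S$ with probability $\det\hat M_S/\hat Z$.
> 4. Return the items of $S$ with probability
> $$p=\frac{G(X\setminus S)\,\hat Z}{9\det(I+MW)}\prod_{x\in S}\frac{f(\hat t_x)}{f(t_x)},$$
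> and otherwise reject.

Let $F(\alpha)=\Pr(|S|\ge k)$ for $S\sim\mathrm{DPP}(\alpha L)$.

**Theorem 3.**

*(a) For every dictionary, an accepted output has law $k\text{-}\mathrm{DPP}(L)$ in fixed mode and $\mathrm{DPP}(q\alpha L)$ in free mode.*

*(b) If $(\alpha,\mathcal D)$ is good, a free trial accepts with probability $\Omega(1)$. So does a fixed trial if also $F(\alpha)\in[1/4,3/4]$.*

*(c) A whole trial satisfies the bounds on time and observed items stated in Lemma 1.*

**Proof sketch.** The trial returns $S\subseteq X$ with probability $\det M_S$ times a function of the *unselected* elements $X\setminus S$. For a Poisson pool, that function averages to a constant independent of the selected items, which gives exactness. The determinant in $\rho_X$ cancels the fluctuations of $\hat Z$. The factor $b_k$ compensates for conditioning on size $k$, and it too depends only on unselected elements. Finally, a Taylor polynomial of polylogarithmic degree almost always solves (4) accurately enough. The full proof is in Appendix A.

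## 3 Finding the rescaling via binary search

### 3.1 Binary search

We use the following properties of the size distribution, proved in Appendix B.

**Lemma 3.** *Let $S\sim\mathrm{DPP}(Z)$, $p_j=\Pr(|S|=j)$, $\mu=d_{\rm eff}(Z)$ and $V=V(Z)$.*

*(a) $d_{\rm eff}(2Z)\ge\mu+V/2$ and $V(2Z)\le2V$.*

*(b) $\max_jp_j\ge1/(6\sqrt{1+V})$, and $p_k\ge\min\{\Pr(|S|\ge k),\Pr(|S|\le k)\}\max_jp_j$.*

*(c) If $\det Z_T>0$, then $\Pr(|S|=k\mid S\supseteq T)\le3/b_k(Z)$.*

*(d) If $p_{k-1}=p_k>0$, then $k$ is a mode and $k-1\le\mu\le k$.*

*(e) $0\le dF/d\log\alpha\le\sqrt{\alpha n\kappa^2}$ and $F(4\alpha_\star)\ge3/4$. If $F(\alpha)\le3/4$, then $d_{\rm eff}(\alpha L)\le2k+4$.*

To estimate $F(\alpha)$, run $\Lambda^2$ free trials. Let $\hat F(\alpha)$ be the fraction of accepted sets with size at least $k$, or zero if none is accepted. For a good pair, Theorem 3 and Hoeffding's inequality give $|\hat F-F|\le0.1$ outside a negligible event.

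> **Algorithm 2 ($k$-DPP sampler).** For $\bar N=2k,4k,8k,\dots$, run the following *phase*.
> 1. Set $\alpha=1/(4n\kappa^2)$ and $\mathcal D=\emptyset$.
> 2. While $\hat F(2\alpha)<1/2$:
>    - double $\alpha$, and end the phase if now $2\alpha n\kappa^2>\bar N$;
>    - draw a pool $X$ at rescaling $\alpha$ and make it the new dictionary, with $H=I+\Sigma_X$.
> 3. Set $[\alpha_-,\alpha_+]=[\alpha,2\alpha]$. Repeat $\Lambda$ times: let $\bar\alpha=\sqrt{\alpha_-\alpha_+}$, and set $\alpha_-=\bar\alpha$ if $\hat F(\bar\alpha)<1/2$, or $\alpha_+=\bar\alpha$ otherwise.
> 4. Run up to $\Lambda^2$ fixed trials at $\alpha_-$. Stop and return the first accepted set.

### 3.2 Overall time complexity of $k$-DPP sampling

*Proof of Theorem 1.* Given the history before a fixed trial, its accepted output has law $k$-$\mathrm{DPP}(L)$ by Theorem 3(a). Hence Algorithm 2 is exact provided it terminates.

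*One phase.* Outside a negligible event, step 2 maintains three properties:

- $F(\alpha)\le0.6$;
- $|\mathcal D|=O(rk)$;
- $\mathcal D$ is accurate throughout $[\alpha,2\alpha]$.

They hold initially because $\operatorname{tr}\Sigma\le1/4$. By Lemma 3(e) and $d_{\rm eff}(2Z)\le2d_{\rm eff}(Z)$, they make every rescaling in $[\alpha,2\alpha]$ good. After a doubling, the first property follows from $\hat F<1/2$ and the second from (3). Lemma 5 in Appendix D, with $\epsilon=2/r$, gives
$$\tfrac12(I+\Sigma)\preceq I+\Sigma_X\preceq\tfrac32(I+\Sigma),$$
which implies the third.

If $\bar N\ge8N$, the phase does not end early, because $F(\alpha)\le0.6$ forces $\alpha<4\alpha_\star$. Step 3 maintains $F(\alpha_-)\le0.6$ and $F(\alpha_+)\ge0.4$. At its end these values differ by at most $\sqrt{\bar N}\,2^{-\Lambda}\le0.1$. Thus $F(\alpha_-)\in[0.3,0.6]$, and step 4 succeeds outside a negligible event.

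A phase makes $O(\Lambda^3)$ trials. For every budget, outside a negligible event, it observes $\Lambda^{O(1)}\bar N$ items and takes time $\Lambda^{O(1)}\mathcal T$. Every dictionary size is dominated by $\mathrm{Poisson}(2r\bar N)$, so the cost of a phase has second moment $e^{O(\Lambda)}$. By Cauchy–Schwarz, the negligible event adds only $O(1)$ to the expected cost.

*All phases.* The first budget that is at least $8N$ is below $16N$. The exceptional events have total probability at most $\sum e^{-\Lambda}\le\sum\delta/\bar N\le\delta$. This gives the high-probability bounds. From that budget on, each phase fails with probability at most $1/4$. The expected cost of the $j$-th later phase grows only by a factor $2^j\operatorname{poly}(j)$. This gives termination and the bounds in expectation. ∎

## 4 Lower bounds

Both proofs hide items that are orthogonal to all others. Related planted-block arguments give entry lower bounds for PSD low-rank approximation [MW17].

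*Proof of Theorem 2(a).* The ratio $e_k/e_{k-1}$ is nondecreasing in each eigenvalue. Indeed, its partial derivative has the sign of $e_{k-1}^2-e_ke_{k-2}$ evaluated at the other eigenvalues, which is nonnegative by Newton's inequalities. By interlacing, every principal submatrix $L^\circ$ of $L$ satisfies $e_{k-1}(L^\circ)\ge\alpha_\star e_k(L^\circ)$.

Let $j=\lceil n/N\rceil\le n$ and let $J\subseteq[n]$ have size $j$. Put $L^\circ=L_{[n]\setminus J}$ and $L'=L^\circ\oplus\kappa^2I_J$. This is an allowed input, and
$$e_k(L')\ge e_k(L^\circ)+j\kappa^2e_{k-1}(L^\circ)\ge2e_k(L^\circ).$$
So on $L'$ the algorithm's output avoids $J$ with probability at most $1/2+1/4$.

Let $O$ be the set observed on $L$. If $O\cap J=\emptyset$, the run on $L'$ with the same randomness is identical and its output avoids $J$. Hence $\Pr(O\cap J\ne\emptyset)\ge1/4$. Averaging over uniform $J$ gives $(j/n)\,\mathbb E|O|\ge1/4$. Finally, $n/j\ge\min\{N,n\}/2$. ∎

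*Proof of Theorem 2(b).* Let $k_1=\lfloor k/2\rfloor$, $k_2=\lfloor k_1/2\rfloor$ and $\epsilon=4k/N_0\le1/8$. Independently make each item a *singleton* with probability $\epsilon$, and otherwise give it a uniform label in $[k_1]$. Set $L_{ij}=1$ if $i=j$ or the two items share a label, and $L_{ij}=0$ otherwise.

With probability at least $1-e^{-k/2}$ there are at least $\epsilon n/2\ge2k$ singletons. In that case $N\le N_0$ by (1), and every valid output contains at least $k/2$ singletons. Suppose the sampler reads at most $Q/10$ entries in expectation on each such input. Stop it after $Q$ reads. The expected number of singletons returned is still at least $0.9(1-e^{-2})k/2\ge3k/8$.

Now disclose an item's type as soon as it has appeared in $k_2$ reads, and disclose the remaining output items at the end. There are at most $2Q/k_2+k$ disclosures. At each one, condition on the history and on the types of all other items. Either the item is known to have a label, or at most $k_2$ labels are excluded. It is therefore a singleton with probability at most $2\epsilon$. Thus $3k/8\le4\epsilon Q/k_2+k/4$, which gives $Q\ge k_2N_0/128$. ∎

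## Broader impact

These results describe how much data an exact diverse sampler must access. They are theoretical: the logarithmic factors are large, and we do not study finite precision. When $N$ is much larger than $n$, the item bound remains optimal, but we do not claim that the runtime is.

## A Correctness and efficiency of Algorithm 1

### A.1 Proof of Lemma 2 (the auxiliary field)

Let $y_x=a_x^\top z$ and $W_s=\operatorname{diag}(1+sg'(t_x))=(1-s)I+sW\succ0$. Define
$$A_s=I+\frac1r\sum_x(W_s)_{xx}a_xa_x^\top,\qquad U=\frac1r\sum_xu(t_x)a_xa_x^\top,\qquad E_s=\|z\|^2+\frac1r\sum_x\big(t_x+sg(t_x)\big).$$
Since $g(0)=0$, these are smooth in $z$. Consider the flow $\dot z=v_s(z)$ with $v_s=-\frac12A_s^{-1}Uz$. Along it,
$$\frac d{ds}E_s(z(s))=z^*Uz+2\operatorname{Re}(z^*A_sv_s)=0.$$
Because $E_s\ge\|z\|^2$, trajectories stay bounded in both time directions. The flow maps $\Phi_s$ are therefore diffeomorphisms of $\mathbb C^n$.

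Consider the one-form
$$\sigma_s=\operatorname{Im}(z^*dz)+\frac1r\sum_x\big(1+su(t_x)\big)\operatorname{Im}(\bar y_x\,dy_x).$$
For a scalar $y$, $t=|y|^2$ and any smooth $\chi$, direct differentiation gives
$$d\big[\chi(t)\operatorname{Im}(\bar y\,dy)\big]=(t\chi)'\,d\operatorname{Im}(\bar y\,dy).$$
Since $(tu)'=g'$, it follows that $d\sigma_s(\zeta,\zeta')=2\operatorname{Im}(\zeta^*A_s\zeta')$. Also $\dot\sigma_s(\zeta)=\operatorname{Im}(z^*U\zeta)$, so $d\sigma_s(v_s,\cdot)=-\dot\sigma_s$. Cartan's formula now gives
$$\frac d{ds}\Phi_s^*d\sigma_s=\Phi_s^*\,d\big(\dot\sigma_s+d\sigma_s(v_s,\cdot)\big)=0.$$

The $n$-th exterior power of $d\sigma_s$ is a fixed multiple of $\det A_s$ times Lebesgue measure. Together with conservation of $E_s$, this shows that $\Phi_1$ carries the density $\pi^{-n}e^{-E_0}\det A_0$ to $\pi^{-n}e^{-E_1}\det A_1$. The first is the density of $\mathcal{CN}(0,(I+\Sigma_X)^{-1})$, under which $y\sim\mathcal{CN}(0,rK)$. The second is $\rho_X$, by Sylvester's identity.

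Multiplying $A_s\dot z=-\frac12Uz$ by each $a_x^\top$ yields
$$(I+MW_s)\dot y=-\tfrac12M\,u(|y|^2)y.\tag{5}$$
The matrix $I+MW_s$ is invertible, so (5) is a smooth ODE. It rearranges to (4). ∎

### A.2 Proof of Theorem 3(a) (exact sampling)

*The acceptance probability is at most one.* Assume $G(X\setminus S)>0$. Put
$$\hat a_x=\frac{a_x}{\sqrt{rf(\hat t_x)}},\qquad A=I+\sum_{x\notin B}\hat a_x\hat a_x^\top .$$
Since $B\subseteq S$, we have $A\succeq I+\Sigma_{X\setminus S}\succeq H/8$. Hence $\hat a_x^\top A^{-1}\hat a_x\le12/r\le1$ for every $x$.

Extract the coefficient of $\prod_{x\in B}c_x$ in $\det(A+\sum_{x\in B}c_x\hat a_x\hat a_x^\top)$, and apply Hadamard's inequality. This gives
$$Z_{\rm all}:=\sum_{B\subseteq S'\subseteq X}\det\hat M_{S'}=\det A\cdot\det\big(\hat a_x^\top A^{-1}\hat a_{x'}\big)_{x,x'\in B}\le\det A .$$
For $x\notin B$ we have $\psi'(t_x)\ge1$, so $1/f(\hat t_x)\le e^{1/m}W_{xx}$. Expanding in principal minors gives $\det A\le e\det(I+MW)$.

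In free mode $\hat Z=Z_{\rm all}$. In fixed mode, Lemma 3(c) gives
$$\hat Z\le\frac{3Z_{\rm all}}{b_k(\hat M)}\le\frac{3Z_{\rm all}}{b_k(\Sigma_{X\setminus S})}.$$
As $f(\hat t_x)\le f(t_x)$, both modes have $p\le3e/9<1$.

*The output law.* Multiply $\rho_X(z)$, the selection probability in step 3, and $p$. The terms $\hat Z$, $\det(I+MW)$ and $f(\hat t_x)$ all cancel. Given $X$, an admissible $S$ is therefore returned with probability
$$\tfrac19\det(M_S)\,\Psi(X\setminus S),\qquad \Psi(Y)=G(Y)\;\mathbb E_{\theta,\;z\sim\gamma}\prod_{x\in Y}f(t_x)\mathbf 1\{t_x\le\theta\}.$$
This also holds when step 1 rejects, because $G$ then vanishes on all subsets of $X$.

A set with two copies of one item has determinant zero. If $S$ consists of one copy of each item of $T\subseteq[n]$, then $\det M_S=\det(\alpha L_T)/\prod_{i\in T}(rl_i)$. A Poisson variable $\nu$ with mean $\lambda$ satisfies $\mathbb E[\nu\,h(\nu-1)]=\lambda\,\mathbb Eh(\nu)$ for nonnegative $h$. Apply this identity to the multiplicity of each $i\in T$. For admissible $T$ we obtain
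$$\Pr(\text{return }T)=\tfrac19\,q^{|T|}\det(\alpha L_T)\;\mathbb E\Psi(X).\tag{6}$$
The last factor does not depend on $T$. In fixed mode, neither does $(q\alpha)^{|T|}$. ∎

### A.3 Proof of Theorem 3(b) (acceptance rate)

Take $q=1$ and fix $z$. Weighting the law of $X$ by $\prod_xf(t_x)$ gives a measure of total mass
$$\exp\Big(-\sum_il_i\psi(t_i)\Big)\ge\exp\big(-(1+\eta)z^*\Sigma z\big).$$
After normalization it has independent Poisson multiplicities with means $rl_if(t_i)$. Such a multiset can be coupled to contain a $\frac12$-pool $Y$ and to lie inside a $1$-pool $X'$, where $(Y,X')$ is independent of $z$.

Use monotonicity of $G$ and absorb the exponential into $\gamma$. Since $\det(I+(1+\eta)\Sigma)\le e^{\eta\bar N}\det(I+\Sigma)\le2\det(I+\Sigma)$, we obtain
$$\mathbb E\Psi(X)\ge\frac{\mathbb E\big[G(Y)\,\mathbf 1\{t_x\le r/16\ \text{ for all }x\in X'\}\big]}{2\det(I+\Sigma)},\qquad z\sim\mathcal{CN}\big(0,(I+(1+\eta)\Sigma)^{-1}\big).\tag{7}$$
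By (3), each $t_i$ is exponential with mean at most $2$. The indicator fails with probability at most $2r\bar Ne^{-r/32}$, which is negligible.

Apply Lemma 5 to $4\Sigma_Y$, whose mean is $2\Sigma$, with $\epsilon=8/r$. Write $V=V(\Sigma)$ and use Lemma 3(a). With probability at least $0.8$,
$$I+4\Sigma_Y\succeq\tfrac12(I+2\Sigma),\qquad d_{\rm eff}(4\Sigma_Y)\ge d_{\rm eff}(\Sigma)+V/4-\sqrt V .$$
The first inequality implies $I+\Sigma_Y\succeq\frac14(I+\Sigma)\succeq H/8$. Summing (6) over $T$ and using (7) proves the claim in free mode.

In fixed mode, $F(\alpha)\ge1/4$ and Chebyshev's inequality give $d_{\rm eff}(\Sigma)\ge k-2\sqrt V$. On the same event,
$$G(Y)^2\ge1+(V/4-3\sqrt V)_+=\Omega(1+V).$$
By (6) and (7), the acceptance probability is at least $\Omega(\sqrt{1+V})\cdot e_k(\alpha L)/\det(I+\Sigma)$. This is $\Omega(1)$ by Lemma 3(b). ∎

### A.4 Proof of Theorem 3(c) (efficiency)

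The case $m=0$ is trivial. Equation (4) depends only on $M$. To simulate it, we may therefore take the $a_x$ to be the rows of a Cholesky factor of $rM$. We then generate $z(0)$ from a standard Gaussian $\xi\in\mathbb C^m$, with $E_0=\|\xi\|^2$. Say that the $t_x$ are known at *level $j$* if each is known within $2^{-j}e^{-\Lambda^2}/m$.

**Lemma 4.**

*(a) Level $j$ can always be computed in time polynomial in $j,m,\bar N,\Lambda,\|\xi\|$.*

*(b) Suppose step 1 passes and $m\le e^{2\Lambda}$. A procedure running in time $\Lambda^{O(1)}m^\omega$ either correctly computes level $0$ or reports failure. Failure has negligible probability.*

*Proof of (a).* Conservation of $E_s$ gives $|y_x(s)|\le\sqrt{\bar N}\|\xi\|$. On the half-strip $\operatorname{Re}t\ge-1$, $|\operatorname{Im}t|\le1$ we have $|1+e^{t-r/4}|\ge1$. Hence $|\psi'|\le2$, $|f-1|\le1/2$ and $|g'|,|u|\le5$ there.

Regard $s$, $\operatorname{Re}y$ and $\operatorname{Im}y$ as complex variables. The vector field of (5) is
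$$-\tfrac12M^{1/2}(I+M^{1/2}W_sM^{1/2})^{-1}M^{1/2}\,u\,y.$$
At real points the inverse has norm at most one, and $\|M\|\le m\bar N$. So for a fixed polynomial $Q=Q(m,\bar N,\|\xi\|)\ge1$, the field is holomorphic and bounded by $Q$ within distance $1/Q$ of the real set
$$\{s\in[0,1],\ \|y\|_\infty\le\sqrt{\bar N}\|\xi\|+1\}.$$

On this set the field is $O(Q^2)$-Lipschitz. Solutions through its points are holomorphic on time discs of radius $\Omega(Q^{-2})$ and move by at most $1/Q$ there. Taylor steps of half that radius and order $P'$ have local error $O(2^{-P'})$. By Grönwall's inequality the total error is $e^{O(Q^2)}2^{-P'}$, so a polynomial $P'$ suffices. Power series arithmetic computes each step in polynomial time.

*Proof of (b).* Let $\mathcal H$ be the Hilbert space of complex power series $v=\sum_jv_js^j$ with
$$\|v\|^2=\sum_j(1+j)^24^j|v_j|^2.$$
Cauchy–Schwarz gives $\sum_j2^j|v_j|\le1.3\|v\|$, and Young's inequality then gives $\|vv'\|\le3\|v\|\|v'\|$. Integration and multiplication by $s$ have norm at most $4$. Let a bar conjugate the coefficients, and define
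$$\mathcal N(\zeta,v)=s\,g'(y\bar y)\,v+\tfrac12u(y\bar y)\,y,\qquad y=\zeta+\int_0^sv .$$

On the disc $|t|\le r/8$ we have $|\psi'-1|\le3\eta$ and $|f-1|\le1/4$, so $|g'|\le1$. The constant Taylor coefficients of $g'$ and $u$ are thus at most $3\eta$ in modulus, and the $j$-th ones at most $(8/r)^j$. The corresponding term of $\mathcal N$ is homogeneous of degree $2j+1$ in $(\zeta,v)$. Summing these terms shows that, on $\{|\zeta|\le\Lambda,\ \|v\|\le\Lambda\}$, the map $\mathcal N$ is odd and Lipschitz with constant
$$\epsilon=O(\eta+\Lambda^2/r)=O(\Lambda^{-4}).$$

*The procedure.* Let $P=2\Lambda^2$, and let $\tau$ truncate a series to degrees below $P$. Solve
$$v=-K\,\tau\mathcal N(y(0),v),\tag{8}$$
where $\mathcal N$ acts on each of the $m$ coordinates by formal composition. The $j$-th coefficient on the right involves only lower coefficients of $v$. So the solution is unique, and computing it takes $P$ products with $K$ plus $m\operatorname{poly}(P)$ operations. Report failure unless $|y_x(0)|\le\Lambda$ and $\|v_x\|\le\Lambda$ for all $x$. Otherwise use $y(0)+\int_0^1v$ as the estimate of $y(1)$.

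*Accuracy.* If the test passes, the residual in (4) is $K(1-\tau)\mathcal N(y(0),v)$. Its Euclidean norm is at most $\sqrt m\,2^{-P}$ for $s\in[0,1]$.

For the true solution $y$, let $D(s)=\sup_{s'\le s}\|\dot y(s')-v(s')\|_2$, so that $D(0)=0$. While $D\le1$, all coordinates of both curves and of their derivatives have modulus at most $3\Lambda$. In that range the parenthesis in (4) is pointwise $O(\Lambda^{-4})$-Lipschitz in $(y,\dot y)$. Subtracting the two equations gives $D\le\sqrt m\,2^{-P}+D/2$. By continuity, $D(1)\le2\sqrt m\,2^{-P}$. The error in each $t_x$ is therefore $O(\Lambda\sqrt m\,2^{-P})\le e^{-\Lambda^2}/m$.

*Failure probability.* Precompose $\mathcal N$ with the projections of $\zeta$ and $v$ onto their balls of radius $\Lambda$. The resulting map is odd and globally $\epsilon$-Lipschitz. Since $\|K\|\le1$, the modified right side of (8) is a contraction on $\mathcal H^m$. Its fixed point $\tilde v$ is an odd, $2\epsilon$-Lipschitz function of $y(0)$.

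The covariance of $y(0)$ is at most $rI$. So the real and imaginary parts of $(1+j)2^j\tilde v_{x,j}$ are odd functions of $\xi$ with Lipschitz constant $O(\epsilon\sqrt r)=O(1/\Lambda)$. By Gaussian concentration, each exceeds $1/2$ in absolute value with negligible probability. A union bound gives $\|\tilde v_x\|^2\le P/2=\Lambda^2$ for all $x$.

Step 1 ensures $\mathbb E|y_x(0)|^2=rK_{xx}\le8$, so also $|y_x(0)|\le\Lambda$ for all $x$ outside a negligible event. The projections are then inactive. Hence $\tilde v=v$ and the test passes. ∎

*Cost of a trial.* Compute level $0$ by Lemma 4(b), and use Lemma 4(a) if that fails or does not apply. This supplies the $\hat t_x$. The exact $t_x$ are needed only to compare them with $\theta$, and to compare $p$ with a uniform number in $[0,1]$. As is standard in exact simulation, we increase the level until these comparisons are decided.

Cauchy's estimate on the half-strip gives $|g''|\le5$ on $[0,\infty)$. Hence
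$$|\partial_{t_x}\log\det(I+MW)|\le5M_{xx}\le5\bar N,$$
and level $j$ determines $p$ within $O(\bar N2^{-j}e^{-\Lambda^2})$. Both thresholds are uniform and independent of the quantities compared with them. Given $X$ and $\xi$, level $j+1$ is thus needed with probability $O(\bar N2^{-j}e^{-\Lambda^2})$. In particular, every comparison is almost surely decided, and decided correctly.

To evaluate $G$, factor the Gram matrix of $X\cup\mathcal D$ and work in those coordinates. Step 3 samples from a DPP or a $(k-|B|)$-DPP with kernel $\hat M/B$, using Lemma 6. The characteristic polynomial of that kernel, together with $\det\hat M_B$, gives $\hat Z$.

Outside a negligible event, all work after drawing the pool therefore costs $\Lambda^{O(1)}(m+|\mathcal D|)^\omega$. For a good pair this is $\Lambda^{O(1)}k^\omega$, by (3). For any dictionary, fixed moments of $m$ and $\|\xi\|$ are $e^{O(\Lambda)}$. The geometric tails above and in Lemma 6 then give the second moment bound. ∎

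## B Proofs for the size distribution

*Proof of Lemma 3.* The size $|S|$ is a sum of independent Bernoulli variables with means $\lambda/(1+\lambda)$, one for each eigenvalue $\lambda$ of $Z$ [KT12]. Its law is log-concave, and $V\le\mu$.

(a) Both inequalities hold eigenvalue by eigenvalue. So does $d_{\rm eff}(4Z)\le\mu+3V$, which we use in (c).

(b) By Chebyshev's inequality, at most $1+4\sqrt V$ integers carry mass at least $3/4$. This gives the first claim. For $j\le k$, log-concavity gives $p_jp_{k+i}\le p_kp_{j+i}$ for $i\ge0$. Summing over $i$ gives $p_j\Pr(|S|\ge k)\le p_k$. The case $j\ge k$ is symmetric.

(c) First let $T=\emptyset$ and $D=d_{\rm eff}(4Z)-k$. The claim is trivial if $D\le8$, so assume $D>8$. If $V\ge D/6$, Fourier inversion gives
$$p_k\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2V\sin^2(x/2)}dx\le V^{-1/2}\le\sqrt{6/D}.$$
Otherwise $\mu-k\ge D-3V\ge D/2$, and Chebyshev's inequality gives $p_k\le4V/D^2\le1/D$. Both bounds are at most $3/\sqrt{1+D}$.

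For general $T$, the conditional law of $S\setminus T$ is $\mathrm{DPP}(Z/T)$. Padded with zeros, $Z/T$ differs from $Z$ by a matrix of rank $|T|$. Interlacing gives $d_{\rm eff}(4Z/T)\ge d_{\rm eff}(4Z)-|T|$, so $b_{k-|T|}(Z/T)\ge b_k(Z)$.

(d) By log-concavity, $k-1$ and $k$ are both modes. Every mode of a sum of independent Bernoulli variables is within one of its mean [Dar64].

(e) The derivative equals $\operatorname{Cov}(|S|,\mathbf 1\{|S|\ge k\})\in[0,\sqrt V]$, and $V\le\alpha n\kappa^2$. At $4\alpha_\star$ we have $p_{j-1}/p_j\le p_{k-1}/p_k=1/4$ for $j\le k$. Hence $1-F\le p_k/3\le F/3$. If $F\le3/4$, Chebyshev's inequality gives $\mu\le k+2\sqrt\mu$, so $\mu\le2k+4$. ∎

*Proof of (1).* The identity $ke_k=\sum_{|T|=k-1}\big(\prod_{i\in T}\lambda_i\big)\sum_{i\notin T}\lambda_i$ gives
$$e_{k-1}\sum_{i\ge k}\lambda_i\le ke_k\le e_{k-1}\,n\kappa^2,$$
which proves the first two bounds. If $\alpha=k/d_{\rm eff}(L)\le1$, then Lemma 3(d) gives
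$$d_{\rm eff}(\alpha L)\ge\alpha\,d_{\rm eff}(L)=k\ge d_{\rm eff}(\alpha_\star L).$$
Thus $\alpha_\star\le\alpha$. ∎

## C Drawing the pool

*Proof of Lemma 1.* If $\bar Nk>nk^{\omega-1}$, then $n\le\bar N$. Compute every $l_i$ from (2), in batches of $1+|\mathcal D|$ items, and draw a $1$-pool directly. For a good pair this costs $\Lambda^{O(1)}nk^{\omega-1}$.

Otherwise we test many items at once. The method combines Hutchinson's random-sign trace estimator with a tree descent in the spirit of [GKMV19]. Define
$$w_i=\sqrt{\frac n{2\bar N}}\big(\sqrt\alpha H^{-1/2}\phi_i,\ n^{-1/2}\big),\qquad\text{so that}\qquad\|w_i\|^2=\frac{nl_i}{2\bar N}\le1 .$$
Let $h$ be the largest integer with $2^h\le\min\{k,\bar N/k\}$, and let $\Theta=1+h\Lambda^2$. One *group* is processed as follows.

1. Place independent uniform items, with independent uniform signs, at the $2^h$ leaves of a binary tree. The vector of a node is the signed sum of the $w_i$ below it.
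2. Continue with probability $\min\{1,\|\text{root}\|^2/\Theta^2\}$.
3. Descend to a leaf, choosing each child with probability proportional to its squared norm.
4. Return the item at that leaf if every sibling along the path has norm at most $\Lambda^2$.

Fix a leaf position. Let $v_0$ be its vector, let $u_1,\dots,u_h$ be the sibling vectors from bottom to top, and put $v_j=v_{j-1}+u_j$. The vectors $v_0,u_1,\dots,u_h$ are independent and symmetric. Let $q$ be the probability that all $\|u_j\|\le\Lambda^2$. On that event $\|v_h\|\le\Theta$, so the leaf is reached with probability
$$\frac{\|v_h\|^2}{\Theta^2}\prod_{j=1}^h\frac{\|v_{j-1}\|^2}{\|v_{j-1}\|^2+\|u_j\|^2},$$
with $0/0=0$.

The event is unchanged when any $u_j$ changes sign. Averaging over the sign of $u_h$ replaces $\|v_h\|^2$ by the last denominator. Repeating this down the path leaves $\|v_0\|^2/\Theta^2$. A group therefore returns item $i$ with probability exactly $q\,2^hl_i/(2\bar N\Theta^2)$. Running $\mathrm{Poisson}(2r\bar N\Theta^2/2^h)$ independent groups produces a $q$-pool.

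For a good pair, $\mathbb E\|u_j\|^2\le2^h\sum_il_i/(2\bar N)=O(1)$. By Bernstein's inequality in Hilbert space [Pin94], a sum $u$ of independent centered vectors of norm at most one satisfies
$$\Pr(\|u\|\ge x)\le2\exp\Big(-\frac{x^2}{2\,\mathbb E\|u\|^2+2x/3}\Big).$$
Taking $x=\Lambda^2$ shows that $1-q$ is negligible.

Each group needs at most $2h+1$ norms. By (2), a norm costs $O(2^h(2^h+|\mathcal D|))$ operations and one product with $(L_{\mathcal D}+C^{-1})^{-1}$. Batch these products across all groups at the same depth. For a good pair, outside a negligible event, the total cost is
$$\Lambda^{O(1)}\big(\bar Nk+\bar N2^{-h}k^{\omega-1}+k^\omega\big)=\Lambda^{O(1)}(\bar Nk+k^\omega),$$
because $\bar N2^{-h}\le2\max\{\bar N/k,k\}$. The groups contain $\Lambda^{O(1)}\bar N$ items in total.

For an arbitrary dictionary, either method costs a polynomial in $\bar N$, $\Lambda$, $|\mathcal D|$ and a Poisson variable of mean $e^{O(\Lambda)}$. This gives the moment bound. ∎

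## D Miscellaneous proofs

**Lemma 5.** *Let $Z=\sum_i\nu_ic_ic_i^\top$ with fixed vectors $c_i$ and independent Poisson $\nu_i$. Put $\bar Z=\mathbb EZ$ and $R=(I+\bar Z)^{-1}$, and suppose $c_i^\top Rc_i\le\epsilon\le1/100$ for all $i$. Then*
$$\tfrac12(I+\bar Z)\preceq I+Z\preceq\tfrac32(I+\bar Z)$$
*except with probability $8(1+d_{\rm eff}(\bar Z))e^{-1/(20\epsilon)}$. Except with a further probability $0.1$,*
$$d_{\rm eff}(Z)\ge d_{\rm eff}(\bar Z)-5\sqrt{\epsilon V(\bar Z)}-40\,\epsilon V(\bar Z).$$

*Proof.* Let $\Delta=R^{1/2}(Z-\bar Z)R^{1/2}$. Then $\mathbb E\Delta^2\preceq\epsilon\bar ZR$.

We use [Tro15, Theorem 7.7.1]. Let $\Delta$ be a sum of independent centered symmetric matrices of norm at most $\epsilon$, with $\mathbb E\Delta^2\preceq\Gamma$. For $x\ge\|\Gamma\|^{1/2}+\epsilon/3$,
$$\Pr(\|\Delta\|\ge x)\le8\,\frac{\operatorname{tr}\Gamma}{\|\Gamma\|}\exp\Big(\frac{-x^2/2}{\|\Gamma\|+\epsilon x/3}\Big).$$
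Apply this to binomial approximations of the $\nu_i$ and pass to the limit. Take $x=1/2$ and $\Gamma=\epsilon(\bar ZR+ww^\top)$ for a unit vector $w$, so that $\epsilon\le\|\Gamma\|\le2\epsilon$. This proves the first claim.

When $\|\Delta\|\le1/2$, we have $(I+\Delta)^{-1}\preceq I-\Delta+2\Delta^2$. Therefore
$$d_{\rm eff}(Z)-d_{\rm eff}(\bar Z)\ge\operatorname{tr}R\Delta-2\operatorname{tr}R\Delta^2 .$$
The first term is centered, with variance $\sum_i\mathbb E\nu_i\,(c_i^\top R^2c_i)^2\le\epsilon V(\bar Z)$. Also $\mathbb E\operatorname{tr}R\Delta^2\le\epsilon V(\bar Z)$. The inequalities of Chebyshev and Markov finish the proof. ∎

**Lemma 6.** *Let $Z$ be an explicit $m\times m$ PSD matrix. Then $\mathrm{DPP}(Z)$ can be sampled exactly in time $O(m^\omega\log m)$. For $k\le\operatorname{rank}Z$, the $k$-DPP can be sampled exactly in rounds of that cost. More than $j$ rounds are needed with probability at most $ke^{-\Omega(j)}$.*

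*Proof.* The first claim is the block form of the factorization sampler [Pou20]. Split the ground set in half and let $K=Z(I+Z)^{-1}$ be the marginal kernel. Recursively sample $S_1$ from $K_{11}$. Then recursively sample the second half from its conditional kernel
$$K_{22}-K_{21}(K_{11}-I_{S_1^c})^{-1}K_{12},$$
where $I_{S_1^c}$ is the diagonal indicator of the unselected indices. The inverted matrix has determinant $\pm\Pr(S_1)\neq0$.

For the second claim, stop if $k=0$. Otherwise rescale $Z$ so that $e_k(Z)=e_{k-1}(Z)$. Draw $S\sim\mathrm{DPP}(Z)$ and keep each element with probability $1/2$, obtaining $T$. Given $T$, the law of $S$ is $\mathrm{DPP}(Z/2)$ conditioned to contain $T$. Accept $T$ with probability
$$\tfrac13\,b_k(Z/2)\Pr(|S|=k\mid T).$$
This is at most one by Lemma 3(c), and it is computable from the characteristic polynomial of $Z/T$. An accepted $T$ is a half-thinning of a $k$-DPP sample. Commit to it and continue with $(Z/T,\,k-|T|)$.

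By Lemma 3(a,d), $b_k(Z/2)^2\ge\max\{1,V(Z)/2\}$. By Lemma 3(b,d), a round therefore accepts with probability $p_k\,b_k(Z/2)/3=\Omega(1)$. Each round multiplies the expected remaining size by at most a constant less than one. Markov's inequality gives the tail bound. ∎
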